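# Sampling Makes Natural Policy Gradient Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju and Lan proved a strongly-polynomial bound for Euclidean policy mirror descent on Markov decision processes (MDPs) with a fixed discount factor. Their step sizes grow exponentially and are interleaved with policy iteration steps. This paper asks whether the natural policy gradient (NPG) method can be strongly polynomial with short steps alone. The answer depends on which policy is evaluated. If NPG evaluates its own iterate, then every step size rule that respects a Kullback–Leibler trust region needs $\Omega(|\mathcal S||\mathcal A|\log^*\kappa)$ iterations in the worst case, where $\kappa$ is a condition number of the data. Suppose instead that it evaluates the empirical policy of a constant number of sampled actions per state, and divides its step size by a two-sided version of the advantage gap function. Then it stops at a certified optimal policy after $O(|\mathcal S|\log|\mathcal A|)$ iterations in expectation. This bound is tight for the method, and its dependence on $|\mathcal A|$ is exponentially better than in the known strongly-polynomial bounds for policy mirror descent and Howard's policy iteration. The method takes no greedy step and eliminates no action. A rounded version runs in rational arithmetic and polynomial space.

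## 1. Introduction

An algorithm for MDPs is strongly polynomial if its number of arithmetic operations is polynomial in the numbers of states and actions, and the numbers it computes have polynomial length. Write $H$ for the horizon $\lceil(1-\gamma)^{-1}\rceil$, where $\gamma$ is the discount factor. For fixed $\gamma$, Ye [21] showed that the simplex method and Howard's policy iteration are strongly polynomial. The bound for Howard's method was later improved to $O(|\mathcal S||\mathcal A|H\log H)$ iterations [7, 17]. When $\gamma$ is part of the input, that method is exponential even on deterministic MDPs [22].

Policy gradient methods, such as NPG [11] and the more general policy mirror descent (PMD) [14], have mostly been studied as approximation algorithms. They converge linearly with increasing or adaptive step sizes [9, 15, 16, 20]. However, the resulting bounds for identifying an optimal policy depend on the smallest positive optimal advantage, which can be arbitrarily small. Ju and Lan [10] removed this dependence by placing their *advantage gap function* in the step size. Nanda and Chen [16] then obtained a data-independent bound for a method that is greedy with respect to an average of past Q-functions.

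Both results retain the mechanism of policy iteration. They use greedy steps, and their proofs discard non-optimal actions one at a time, which costs a factor $|\mathcal S||\mathcal A|$. The method of [10] also doubles its step size at every iteration and needs the Euclidean distance. Its authors explain that their argument breaks down for the Kullback–Leibler (KL) divergence, that is, for NPG. This leads to our question: *can NPG be strongly polynomial without taking or imitating greedy steps?*

We show that it cannot if it evaluates its own iterate, and that it can if it evaluates a small random sample of that iterate.

| Method | Greedy steps | Iterations to an optimal policy |
|---|---|---|
| Howard's policy iteration [17] | always | $O(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H\log H)$ |
| Dual-averaged policy iteration [16] | always | $O(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H\log H)$ |
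| Euclidean PMD [10] | periodic | $O(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H\log(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H))$ |
| NPG in a trust region (Theorem 4.1) | output only | $\Omega(\lvert\mathcal S\rvert\lvert\mathcal A\rvert\log^*\kappa)$ |
| **Sampled NPG (Theorem 3.5)** | **none** | $O(\lvert\mathcal S\rvert H^4\log\lvert\mathcal A\rvert)$, expected |

The upper bound comes from a scale-free form of the distribution-free convergence introduced in [10]. Divide the optimality gap of each evaluated policy by its two-sided advantage gap. At every state, these ratios have expected sum $O(H^2\log|\mathcal A|)$ over the whole run. Hence, for fixed $\gamma$, each state can be the worst state only $O(\log|\mathcal A|)$ times. The same inequality shows that the method converges linearly at all states.

Several ingredients have precedents. The statewise KL potential is standard [1, 4], and policy improvement from sampled actions is used in practice [8]. Our key lemma combines the exchange argument behind the sampling lemma of Gärtner and Welzl [5] with leave-one-out stability [2]. The closest algorithm in spirit is Clarkson's reweighting method [3]. On the linear program of an MDP it takes $O(|\mathcal S|\log(|\mathcal S||\mathcal A|))$ rounds, but each round solves a sampled program exactly, whereas an iteration here evaluates one policy. Graur, Sidford and Tu [6] recently used randomization to speed up the exact solution of discounted MDPs. We claim no improvement over their running times. Our subject is what a policy gradient method achieves by itself.

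Section 2 introduces the two-sided gap. Section 3 presents and analyzes sampled NPG, and Section 4 gives the lower bounds.

### 1.1. Notation

We write $[x]_+=\max\{x,0\}$, $[x]_-=\max\{-x,0\}$ and $\mathrm{KL}(p\|q)=\sum_a p_a\ln(p_a/q_a)$. The iterated logarithm $\log^*x$ is the number of times $\ln$ must be applied to $x$ to reach a value at most $1$. We abbreviate $\pi(\cdot|s)$ to $\pi(s)$, and $f(s,\cdot)$ to $f(s)$ for a function $f$ of states and actions. Vector inequalities are componentwise.

## 2. Markov decision process and a two-sided gap function

We consider an unregularized MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $\mathcal P$, real costs $c$ and discount factor $\gamma\in(0,1)$. Thus $H=\lceil(1-\gamma)^{-1}\rceil\ge2$.

A randomized policy $\pi$ has transition matrix $P^\pi$ and expected discounted cost $V^\pi$. Its Q-function and advantage function are
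$$Q^\pi(s,a)=c(s,a)+\gamma\langle\mathcal P(\cdot|s,a),V^\pi\rangle,\qquad A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s),$$
so $\langle A^\pi(s),\pi(s)\rangle=0$. We say that $\pi$ *uses* $(s,a)$ if $\pi(a|s)>0$.

Let $V^*$ and $A^*\ge0$ be the value and advantage functions shared by all optimal policies. A policy is optimal exactly when it uses only pairs with $A^*(s,a)=0$. The optimality gap is $\Delta^\pi=V^\pi-V^*\ge0$.

### 2.1. Comparing two policies

We use the performance difference lemma in matrix form.

**Lemma 2.1** ([12]; see [10, Lemma 2.1]). *For any policies $\pi$ and $\pi'$,*
$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\psi,\qquad\text{where }\ \psi(s)=\langle A^\pi(s),\pi'(s)\rangle .$$

The matrix $(I-\gamma P^{\pi'})^{-1}$ is nonnegative, with row sums $(1-\gamma)^{-1}\le H$. With $w=V^{\pi'}-V^\pi$, the definitions also give
$$A^{\pi'}(s,a)-A^\pi(s,a)=\gamma\langle\mathcal P(\cdot|s,a),w\rangle-w(s).\tag{2.1}$$

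The advantage gap function of Ju and Lan is $g^\pi(s)=\max_a\{-A^\pi(s,a)\}\ge0$.

**Proposition 2.2** ([10, Proposition 2.2]). *For every $\pi$ and $s$, we have $g^\pi(s)\le\Delta^\pi(s)\le(1-\gamma)^{-1}\|g^\pi\|_\infty$.*

### 2.2. Two-sided gap and relative optimality gap

The function $g^\pi$ records how good the best action is. We also need to record how bad the worst action in use is, as in pairwise Frank–Wolfe methods [13]. Define the *two-sided gap*
$$\Gamma^\pi=\max\Big\{\|g^\pi\|_\infty,\ \max_{(s,a):\,\pi(a|s)>0}A^\pi(s,a)\Big\}.$$

**Lemma 2.3.** *For every policy $\pi$, the following hold.*

1. *$\Gamma^\pi=0$ if and only if $\pi$ is optimal.*
2. *If all probabilities of $\pi$ are multiples of $1/M$, then $\Gamma^\pi\le M\|\Delta^\pi\|_\infty$.*
3. *If $A^*\le\alpha$ on all pairs used by $\pi$, then $\|\Delta^\pi\|_\infty\le H\alpha$ and $\Gamma^\pi\le H\alpha$.*

*Proof.* If $\Gamma^\pi=0$, then $\pi$ is optimal by Proposition 2.2. Conversely, an optimal $\pi$ has $A^\pi=A^*$, which is nonnegative and vanishes on the pairs in use.

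For part 2, let $\pi$ use $(s,a)$ with $A^\pi(s,a)>0$. Then
$$0=\langle A^\pi(s),\pi(s)\rangle\ge A^\pi(s,a)/M-g^\pi(s).$$
So $\Gamma^\pi\le M\|g^\pi\|_\infty\le M\|\Delta^\pi\|_\infty$.

For part 3, Proposition 2.2 and Lemma 2.1 give $g^\pi\le\Delta^\pi\le\alpha/(1-\gamma)$. By (2.1), every pair in use has $A^\pi(s,a)\le\alpha+\gamma\alpha/(1-\gamma)=\alpha/(1-\gamma)$. ∎

For a non-optimal $\pi$, define the *normalized advantage* and the *relative optimality gap* by
$$\ell^\pi(s,a)=\min\{1,\ A^\pi(s,a)/\Gamma^\pi\},\qquad r^\pi(s)=\Delta^\pi(s)/\Gamma^\pi .$$
For an optimal $\pi$, set $\ell^\pi(s,a)=\mathbf 1\{A^*(s,a)>0\}$ and $r^\pi=0$. In both cases, the definition of $\Gamma^\pi$ and Proposition 2.2 give
$$-1\le\ell^\pi(s,a)\le1,\qquad[\ell^\pi(s,a)]_-\le r^\pi(s).\tag{2.2}$$

## 3. Distribution-free convergence for sampled NPG and strongly-polynomial runtime

### 3.1. Basic sampled NPG method

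The parameters of the method depend only on the discount factor:
$$M=16H^2,\qquad\beta=1+\frac1{8H},\qquad\theta=\ln\beta\in\Big[\frac1{9H},\frac1{8H}\Big].$$
A *sample* of a policy $p$ is formed by drawing $M$ actions from $p(s)$ at each state $s$, all independently, and taking their empirical distribution at each state.

> **Algorithm 1 (Sampled NPG).**
> **Input:** a policy $p_0$ with full support. For $t=0,1,\dots$:
>
> 1. Draw a sample $\pi_t$ of $p_t$. Compute $A^{\pi_t}$ and $\Gamma_t=\Gamma^{\pi_t}$.
> 2. If $\Gamma_t=0$, return $\pi_t$.
> 3. Choose the direction $d_t$ according to one of two versions.
>    - *Plain:* $d_t=A^{\pi_t}/\Gamma_t$.
>    - *Rounded:* $d_t(s,a)$ is the sign of $\ell^{\pi_t}(s,a)$ with probability $|\ell^{\pi_t}(s,a)|$, and is $0$ otherwise.
> 4. Set $p_{t+1}(a|s)=p_t(a|s)\,e^{-\theta d_t(s,a)}/Z_t(s)$, where $Z_t(s)$ is the normalizing constant.

The plain version is the usual PMD step for the KL divergence, with the gradient taken at the sample:
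$$p_{t+1}(s)=\operatorname*{argmin}_{p}\big\{\eta_t\langle Q^{\pi_t}(s),p\rangle+\mathrm{KL}(p\|p_t(s))\big\},\qquad\eta_t=\theta/\Gamma_t .$$
In the rounded version, no probability changes by more than a factor $\beta^2$ in one iteration.

Sampling helps because unlikely actions are usually absent from $\pi_t$. The gap $\Gamma_t$ then drops at once to the scale of the actions that are still undecided, however small that scale is.

Let $T$ be the index at which the algorithm stops, so that it evaluates $T+1$ policies. For the analysis we let the process continue forever, with $d_t=\ell^{\pi_t}$ whenever $\pi_t$ is optimal. Write $r_t=r^{\pi_t}$ and $R_k=\sum_{t<k}r_t$. By Lemma 2.3, $\|r_t\|_\infty\ge1/M$ for every $t<T$. Therefore
$$\min\{k,T\}\le M\sum_{s}R_k(s)\qquad\text{for all }k.\tag{3.1}$$

### 3.2. Distribution-free bounds on the relative optimality gap

The classical analysis of NPG uses the fact that the advantage function has mean zero under the current policy. This fails here, because $A^{\pi_t}$ is centered under $\pi_t$ and not under $p_t$. Moreover, the step size depends on the same sample and is unbounded. The next lemma shows that one side of the centering survives, up to a small *relative* error.

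**Lemma 3.1.** *Let $\pi$ be a sample of any policy $p$, and let $\mu_\pm(s)=\sum_ap(a|s)[\ell^\pi(s,a)]_\pm$. Then*
$$\mathbb E\,\mu_+(s)\ \ge\ \Big(1-\frac1{4H}\Big)\,\mathbb E\,\mu_-(s)\qquad\text{for every }s .$$

*Proof.* Condition on the draws at all states other than $s$. Let $a_0,\dots,a_M$ be independent draws from $p(s)$. At $s$, let $\bar\pi$ be the empirical distribution of all $M+1$ draws, and let $\pi^i$ be that of the $M$ draws other than $a_i$. At the other states, these policies agree with $\pi$.

Each $\pi^i$ has the law of $\pi$ and is independent of $a_i$. With $y_i=\ell^{\pi^i}(s,a_i)$, we thus have $\mathbb E\mu_\pm(s)=\mathbb E[y_i]_\pm$ for every $i$. It suffices to prove that, for every outcome of the draws,
$$\sum_i[y_i]_+\ge\Big(1-\frac1{4H}\Big)\sum_i[y_i]_- .\tag{3.2}$$

Let $x_i=A^{\bar\pi}(s,a_i)$, $\bar\Gamma=\Gamma^{\bar\pi}$ and $\epsilon=H/M=1/(16H)$. Then $\sum_ix_i=0$. Also $|x_i|\le\bar\Gamma$, because $\bar\pi$ uses $(s,a_i)$.

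The quantity $\langle A^{\bar\pi}(q),\pi^i(q)\rangle$ equals $-x_i/M$ at $q=s$ and vanishes at all other states. By Lemma 2.1, $V^{\pi^i}-V^{\bar\pi}=-(x_i/M)u^i$ for a vector $u^i$ with entries in $[0,H]$. Hence (2.1) gives
$$\|A^{\pi^i}-A^{\bar\pi}\|_\infty\le\epsilon|x_i|\le\epsilon\bar\Gamma.\tag{3.3}$$
In particular, $y_i$ has the sign of $x_i$, and $y_i=0$ when $x_i=0$. If all $x_i$ vanish, then (3.2) is trivial. So assume $\bar\Gamma>0$, and put $\lambda=(1-\epsilon)/(1+\epsilon)$.

*Case $x_i>0$.* Every pair used by $\pi^i$ is used by $\bar\pi$, so (3.3) gives $\Gamma^{\pi^i}\le(1+\epsilon)\bar\Gamma$. It also gives $A^{\pi^i}(s,a_i)\ge(1-\epsilon)x_i$. Therefore
$$y_i\ge\min\{1,\lambda x_i/\bar\Gamma\}=\lambda x_i/\bar\Gamma .$$
This remains true if $\pi^i$ is optimal, since then $y_i=1$.

*Case $x_i<0$.* The value $\bar\Gamma$ is attained either by a pair with $A^{\bar\pi}=-\bar\Gamma$, or by a pair that $\bar\pi$ uses with $A^{\bar\pi}=\bar\Gamma$. A pair of the second kind differs from $(s,a_i)$ because $x_i<0$, so $\pi^i$ still uses it. In either case, (3.3) gives $\Gamma^{\pi^i}\ge(1-\epsilon)\bar\Gamma$. Since $|A^{\pi^i}(s,a_i)|\le(1+\epsilon)|x_i|$, we obtain
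$$|y_i|\le\lambda^{-1}|x_i|/\bar\Gamma .$$

Finally, $\sum_i[x_i]_+=\sum_i[x_i]_-$, so $\sum_i[y_i]_+\ge\lambda^2\sum_i[y_i]_-$. As $\lambda^2\ge1-4\epsilon$, this proves (3.2). ∎

We next convert this into a bound on the normalizing constant.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $W(s)=1+(\beta-1)\mu_-(s)-(1-\beta^{-1})\mu_+(s)$. Then $W(s)\ge\beta^{-1}$ and*
$$\mathbb E\Big[W(s)\exp\Big(-\frac{\theta}{2H}\,r^\pi(s)\Big)\Big]\le1 .$$

*Proof.* We omit $s$. The first claim follows from $\mu_+\le1$. By Lemma 3.1,
$$\mathbb EW\le1+\frac{\beta-1}{\beta}\Big(\beta-1+\frac1{4H}\Big)\mathbb E\mu_-=1+\frac{3}{64\beta H^2}\,\mathbb E\mu_- .$$
Let $z=\theta/(2H)\ge1/(18H^2)$. Then $1-e^{-z}\ge z/(1+z)\ge1/(19H^2)$. By (2.2), $\mu_-\le\min\{1,r^\pi\}$, so convexity gives
$$e^{-zr^\pi}\le e^{-z\mu_-}\le1-\frac{\mu_-}{19H^2}.$$
Multiplying by $W\ge\beta^{-1}$ and taking expectations,
$$\mathbb E[We^{-zr^\pi}]\le\mathbb EW-\frac{\mathbb E\mu_-}{19\beta H^2}\le1,$$
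because $3/64<1/19$. ∎

Fix any optimal policy $\pi^*$, and let $\bar D_0=\max_s\mathrm{KL}(\pi^*(s)\|p_0(s))$. If $p_0$ is uniform, then $\bar D_0\le\ln|\mathcal A|$.

**Theorem 3.3.** *Both versions of Algorithm 1 satisfy*
$$\sum_{t=0}^\infty\mathbb E\,r_t(s)\le18H^2\bar D_0\qquad\text{for every }s .$$
*For the plain version and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{t=0}^\infty r_t(s)\le18H^2\big(\bar D_0+\ln(|\mathcal S|/\delta)\big)\qquad\text{for every }s.$$

*Proof.* Let $D_t(s)=\mathrm{KL}(\pi^*(s)\|p_t(s))$. The update rule gives
$$D_{t+1}(s)-D_t(s)=\theta\langle d_t(s),\pi^*(s)\rangle+\ln Z_t(s).\tag{3.4}$$
Let $W_t$ be the quantity of Lemma 3.2 for $p=p_t$ and $\pi=\pi_t$, and set $Y_t=\ln W_t-\frac\theta{2H}r_t$.

Consider first the plain version. If $\pi_t$ is non-optimal, Lemma 2.1 with $\pi'=\pi^*$ gives
$$\langle d_t(s),\pi^*(s)\rangle=-[(I-\gamma P^{\pi^*})r_t](s).$$
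If $\pi_t$ is optimal, both sides are zero. Next, convexity gives
$$e^{-\theta x}\le1+(\beta-1)[x]_--(1-\beta^{-1})[x]_+\qquad\text{for }x\in[-1,1].$$
Since $d_t\ge\ell^{\pi_t}$, it follows that $Z_t\le W_t$. Substituting into (3.4),
$$D_{t+1}-D_t\le-\theta\Big[\Big(1-\frac1{2H}\Big)I-\gamma P^{\pi^*}\Big]r_t+Y_t.\tag{3.5}$$

In the rounded version, condition on $p_t$ and $\pi_t$. The mean of $d_t$ is $\ell^{\pi_t}$, which is at most the plain direction, and the mean of $Z_t$ is $W_t$. By Jensen's inequality, (3.5) then holds in conditional expectation.

For any vector $x\ge0$, evaluating at a state where $x$ is largest and using $1-\gamma\ge1/H$ shows that
$$\max_s\Big[\Big(1-\frac1{2H}\Big)x-\gamma P^{\pi^*}x\Big](s)\ \ge\ \frac{\|x\|_\infty}{2H}.\tag{3.6}$$

Lemma 3.2 and Jensen's inequality give $\mathbb EY_t\le0$. Sum (3.5) over $t<k$, take expectations, and use $D_k\ge0$. Then (3.6) with $x=\mathbb ER_k$ yields
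$$\|\mathbb ER_k\|_\infty\le2H\bar D_0/\theta\le18H^2\bar D_0 .$$
Letting $k\to\infty$ proves the first claim.

By Lemma 3.2, $\exp(\sum_{t<k}Y_t(s))$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever reaches $|\mathcal S|/\delta$ with probability at most $\delta/|\mathcal S|$. So, with probability at least $1-\delta$, we have $\sum_{t<k}Y_t(s)\le\ln(|\mathcal S|/\delta)$ for all $s$ and $k$. Summing (3.5) and applying (3.6) with $x=R_k$ proves the second claim. ∎

One consequence is that the step sizes adapt to give linear convergence, although no schedule is imposed. The proof is in Appendix A.

**Theorem 3.4.** *Run the plain version from the uniform policy. Let $\delta\in(0,1/2]$ and $K=90H^3\ln(|\mathcal S||\mathcal A|/\delta)$. With probability at least $1-2\delta$,*
$$V^{\pi_k}(s)-V^*(s)\le K\,\Gamma_0\,(1+1/K)^{-(k-1)}\qquad\text{for all }s\text{ and all }1\le k\le T .$$

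### 3.3. A strongly-polynomial time NPG

We can now state the main result.

**Theorem 3.5.** *Both versions of Algorithm 1 stop almost surely and return an optimal policy, with*
$$\mathbb E\,T\le288H^4|\mathcal S|\,\bar D_0 .$$
*In particular, $\mathbb ET\le288H^4|\mathcal S|\ln|\mathcal A|$ from the uniform policy. For the plain version, $T\le288H^4|\mathcal S|(\bar D_0+\ln(|\mathcal S|/\delta))$ with probability at least $1-\delta$.*

*Proof.* Combine (3.1) with Theorem 3.3 and $M=16H^2$, and let $k\to\infty$. The output is optimal by Lemma 2.3. ∎

The rounded version also meets the space requirement of a strongly-polynomial algorithm.

**Corollary 3.6.** *Suppose the MDP has rational data and $\gamma$ is fixed. Run the rounded version from the uniform policy, restarting it after every $k_0=576H^4|\mathcal S|\lceil\log_2|\mathcal A|\rceil$ updates. This algorithm returns an optimal policy after $O(|\mathcal S|\log|\mathcal A|)$ expected policy evaluations. Its expected number of arithmetic operations and fair coin flips is polynomial in $|\mathcal S|$ and $|\mathcal A|$. Every number it computes is rational, with length polynomial in the input length.*

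*Proof.* By Theorem 3.5 and Markov's inequality, each run succeeds with probability at least $1/2$. It remains to implement one iteration with $t\le k_0$.

We have $p_t(a|s)\propto\beta^{-L_t(s,a)}$, where $L_t=\sum_{j<t}d_j$ has integer entries in $[-t,t]$. Thus $p_t(s)$ is proportional to the integers
$$(8H)^{t+L_t(s,a)}(8H+1)^{t-L_t(s,a)},$$
which have $O(1+t\log H)$ bits. Actions can be drawn exactly from these weights by rejection sampling with fair coins.

All probabilities of $\pi_t$ have denominator $M$. So $V^{\pi_t}$ solves a linear system whose length is polynomial in the input length *uniformly in $t$*. Gaussian elimination solves it with polynomially many operations on numbers of polynomial length [18, Theorem 3.3]. The same bounds follow for $A^{\pi_t}$, $\Gamma_t$ and $\ell^{\pi_t}$.

Finally, a coin of rational bias $|\ell^{\pi_t}(s,a)|$ is simulated by comparing fair bits with the binary digits of the bias. This takes $O(1)$ expected operations and does not enlarge its denominator. ∎

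Two remarks follow from the proof. First, the bound is proportional to $\bar D_0$, so it improves with a good initial policy. For example, if a constant fraction of the actions at each state is optimal, then taking $\pi^*$ uniform on those actions gives $O(|\mathcal S|)$ expected iterations for fixed $\gamma$.

Second, no decision of the method is irreversible. Suppose that in the rounded version an adversary replaces $d_t$, in at most $C$ iterations, by any vector with entries in $[-1,1]$. Each replacement changes the right side of (3.4) by at most $4\theta$. So the bound on $\mathbb ET$ holds with $\bar D_0+4\theta C$ in place of $\bar D_0$.

## 4. Lower bounds

### 4.1. NPG without sampling

Consider NPG started from the uniform policy and evaluating its own iterate:
$$p_{t+1}(a|s)\propto p_t(a|s)\exp(-\eta_tQ^{p_t}(s,a)),\qquad\eta_t\ge0.\tag{4.1}$$
We allow any step sizes, even ones chosen with full knowledge of the MDP, that satisfy the trust region constraint of [19] for some radius $\tau$:
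$$\mathrm{KL}(p_t(s)\|p_{t+1}(s))=\ln\sum_ap_t(a|s)\,e^{-\eta_tA^{p_t}(s,a)}\le\tau\qquad\text{for all }s,t.\tag{4.2}$$
The middle expression is at most $\eta_tg^{p_t}(s)$. So (4.2) covers the rule $\eta_t=\tau/\|g^{p_t}\|_\infty$, as well as the plain version of Algorithm 1 with the sampling removed.

Since $p_t$ has full support, we follow [10] and take the output to be a greedy policy, which minimizes $Q^{p_t}(s,\cdot)$ at each state. Let $\kappa$ be the ratio of the largest to the smallest positive entry of $A^*$.

**Theorem 4.1.** *Fix $\gamma$, $\tau>0$, $n\ge1$ and $|\mathcal A|\ge2$. There are MDPs with $n+2$ states and arbitrarily large $\kappa$ on which the following holds. For all step sizes satisfying (4.2), every greedy policy of the iterate $p_k$ of (4.1) is non-optimal whenever*
$$k<\tfrac12\,n(|\mathcal A|-1)\log^*\kappa .$$

*Proof.* Let $m=n(|\mathcal A|-1)$, let $b$ be a large integer, and put $\varepsilon=\gamma b^{-m}3^{-b}/(n|\mathcal A|)$. The states are $0,1,\dots,n$ and an absorbing sink of cost zero.

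- At states $1,\dots,n$, all actions lead to the sink and action $1$ is free. The other $m$ pairs have the costs $b^{-j}$, $j=0,\dots,m-1$, in any order.
- At state $0$, action $1$ is free and leads to a uniformly random state in $\{1,\dots,n\}$. The other actions cost $\varepsilon$ and lead to the sink.

Then $V^*=0$ and $\kappa=1/\varepsilon$. For large $b$ we have $\kappa\le\exp(e^b)$, so $\log^*\kappa\le\log^*b+2$.

Let $\Lambda_t=\sum_{u<t}\eta_u$. At a state $i\ge1$, we have $p_t(a|i)\propto e^{-\Lambda_tc(i,a)}$, with normalizing constant at most $|\mathcal A|$. Fix $j$, let $i$ be the state carrying the cost $b^{-j}$, and put $x_t=\Lambda_tb^{-j}$. Then
$$p_t(1|i)\ge1/|\mathcal A|,\qquad V^{p_t}(i)\ge b^{-j}e^{-x_t}/|\mathcal A|.\tag{4.3}$$

If $\Lambda_k\le b^m$, then (4.3) with $j=m-1$ gives $Q^{p_k}(0,1)>\varepsilon$. Every greedy policy is then non-optimal at state $0$. It remains to bound from below any $k$ with $\Lambda_k>b^m$.

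Keeping only action $1$ in the sum in (4.2) gives $\eta_tV^{p_t}(i)\le\tau+\ln|\mathcal A|$. With $C=|\mathcal A|(\tau+\ln|\mathcal A|)$, (4.3) then yields
$$x_{t+1}\le x_t+Ce^{x_t}\le(C+1)e^{x_t}.$$
Hence $y_t=2\max\{x_t,\ln(2C+2)\}$ satisfies $y_{t+1}\le e^{y_t}$. So $\log^*y_t$ increases by at most one per iteration.

When $\Lambda_t\le b^j$, we have $\log^*y_t=c_0:=\log^*(2\ln(2C+2))$. When $\Lambda_t>b^{j+1}$, we have $\log^*y_t\ge\log^*b$. Therefore at least $\log^*b-c_0-1$ indices $t<k$ have $\Lambda_t\in(b^j,b^{j+1}]$. These $m$ intervals are disjoint, so
$$k\ge m(\log^*\kappa-c_0-3).$$
Since $c_0$ does not depend on $b$, this is at least $\frac12m\log^*\kappa$ for large $b$. ∎

Thus, without sampling, the iteration count is unbounded already for three states and two actions.

Greedy steps avoid the dependence on $\kappa$, but Howard's method still needs a number of iterations linear in $|\mathcal A|$. The following example is the familiar one of Newton's method on a piecewise linear function. Take one state and a sink, and set
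$$v_1=1,\qquad v_{a+1}=\frac{\gamma v_a^2}{2(1-\gamma+\gamma v_a)}\in(0,v_a).$$
Action $a$ costs $\gamma v_a^2/2$, moves to the sink with probability $v_a$, and otherwise stays. Its value is $v_{a+1}$. When the current value is $v$, the Q-value of action $a$ is $\frac\gamma2(v_a-v)^2$ plus a term independent of $a$. So Howard's method, started at action $1$, visits all $|\mathcal A|$ actions in order. On this instance sampled NPG takes $O(\log|\mathcal A|)$ expected iterations for fixed $\gamma$.

### 4.2. Tightness of the bound for sampled NPG

For fixed $\gamma$, the order of Theorem 3.5 cannot be improved for the plain version. The proof is in Appendix B.

**Proposition 4.2.** *Fix $\gamma$. For all sufficiently large $|\mathcal A|$ and every $n\ge1$, there is an MDP with $n+1$ states on which the plain version, started from the uniform policy, has $\mathbb ET\ge\frac n4\lfloor\ln|\mathcal A|/(4\theta)\rfloor$.*

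## 5. Conclusion

For a fixed discount factor, NPG is strongly polynomial with short steps alone, provided it evaluates a sample of its iterate and normalizes by the two-sided advantage gap. The plain version has worst-case expected iteration count $\Theta(|\mathcal S|\log|\mathcal A|)$. Without sampling, no step size rule inside a KL trust region has a data-independent bound.

The guarantee is randomized and covers only unregularized MDPs with exact evaluation of the sampled policy. Its factor $H^4$ is worse than the $H\log H$ of policy iteration, and we do not know the best exponent. We have not tested the method numerically.

## Appendix A. Proofs from Section 3

*Proof of Theorem 3.4.* Let $X=|\mathcal S||\mathcal A|/\delta\ge4$ and $B=18H^2\ln X$. Then $K=5HB$ and $\theta B\ge2H\ln X$. By Theorem 3.3, with probability at least $1-\delta$ we have $\|R_k\|_\infty\le B$ for all $k$.

For $1\le k\le T$, let $\Lambda_k=\sum_{t<k}1/\Gamma_t$. Let $a^*$ be an optimal action at $s$. By (2.1) and $\Delta^{\pi_t}\ge0$,
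$$A^{\pi_t}(s,a)-A^{\pi_t}(s,a^*)\ge A^*(s,a)-\gamma\langle\mathcal P(\cdot|s,a^*),\Delta^{\pi_t}\rangle .$$
Divide by $\Gamma_t$ and sum over $t<k$. Since $p_0$ is uniform,
$$p_k(a|s)\le\frac{p_k(a|s)}{p_k(a^*|s)}\le\exp\big(\theta\|R_k\|_\infty-\theta\Lambda_kA^*(s,a)\big).\tag{A.1}$$

Call a draw at iteration $k$ *bad* if $1\le k\le T$, $\|R_k\|_\infty\le B$, and the pair drawn has $\Lambda_kA^*(s,a)>5B$. The first two conditions and $\Lambda_k$ are determined before iteration $k$. By (3.1), these conditions force $k\le M|\mathcal S|B$. By (A.1) and a union bound over iterations, draws and actions, the probability of any bad draw is at most
$$M|\mathcal S|B\cdot M|\mathcal S|\cdot|\mathcal A|\,e^{-4\theta B}\ \le\ 4608H^6X^{3-8H}\,\delta\ \le\ \delta .$$
Here we used $|\mathcal S|^2|\mathcal A|\ln X\le\delta X^3$, and $4608H^6\le4^{8H-3}$ for $H\ge2$.

So, with probability at least $1-2\delta$, every pair used by $\pi_k$ with $1\le k\le T$ has $A^*\le5B/\Lambda_k$. Lemma 2.3 then gives $\|\Delta^{\pi_k}\|_\infty\le K/\Lambda_k$ and $\Gamma_k\le K/\Lambda_k$. The second inequality implies $\Lambda_{k+1}\ge(1+1/K)\Lambda_k$ for $1\le k<T$. Since $\Lambda_1=1/\Gamma_0$, the first inequality gives the claim. ∎

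## Appendix B. Proofs from Section 4

*Proof of Proposition 4.2.* Let $k=\lfloor\ln|\mathcal A|/(4\theta)\rfloor\ge1$ and $b=nk$. The states are $1,\dots,n$ and an absorbing sink of cost zero, to which all actions lead. At state $i$, action $1$ is free and all other actions cost $b^{-i}$.

If $\pi_t$ uses a costly action $a$ at $i$, then $g^{\pi_t}(i)+A^{\pi_t}(i,a)=b^{-i}$, so $\Gamma_t\ge b^{-i}/2$. Let $t_i$ be the first $t$ at which $\pi_t$ uses only action $1$ at states $1,\dots,i$. Then $0=t_0\le t_1\le\dots\le t_n=T$.

The costly actions at $i$ always have equal probabilities. Iteration $t$ increases $\ln(p_t(1|i)/p_t(2|i))$ by $\theta b^{-i}/\Gamma_t$. This increase is at most $2\theta/b$ for $t<t_{i-1}$, and at most $2\theta$ for $t<t_i$. So if $t_{i-1}\le nk$ and $t\le\min\{t_i,t_{i-1}+k\}$, this log-ratio is at most $1+\frac12\ln|\mathcal A|$. Hence
$$p_t(1|i)\le q:=e\sqrt{|\mathcal A|}\,/(|\mathcal A|-1).$$

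Let $E_i$ be the event that $t_{i-1}\le nk$ and $t_i<t_{i-1}+k$. Reveal the draws of each iteration in the order of the states. The event $E_i$ requires the first draw at state $i$ to be action $1$ in one of at most $k$ iterations to which the last bound applies. Thus $\Pr(E_i)\le kq$, which is at most $1/4$ for large $|\mathcal A|$.

If $T<nk/2$, then more than $n/2$ of the events $E_i$ occur. By Markov's inequality this has probability at most $1/2$. Therefore $\mathbb ET\ge nk/4$. ∎
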